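\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\Bh}{\widehat B}

\title{The Price of Missing Data in Sparse Transition Matrix Estimation\\ for Stable Vector Autoregressive Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time series with many coordinates are seldom recorded in full. We study how accurately a sparse transition matrix can be recovered from an incomplete record of a stable vector autoregression. Under the assumptions of Jalali and Willett, we show that a convex program improves their error bound in its dependence on the sparsity, the observation probability and the norms of the system. The guarantee holds for every fixed pattern of missing entries. We then prove a minimax lower bound that matches it in all parameters at once, including the spectral norm, the gain of the transfer function and the condition number of the noise. The match is up to a constant when entries are observed rarely enough, and up to logarithms of the conditioning in a wider range. The lower bound rests on systems that hide their informative directions behind amplified noise. It also shows that, once the spectral norm may exceed one, the required trajectory length can be exponential in the inverse observation probability.
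\end{abstract}

\section{Introduction}

Let $w_0=0$ and let $w_1,\dots,w_n\in\R^p$ be generated by
\begin{equation}\label{eq:var}
w_{t+1}=B_0w_t+\epsilon_t,\qquad t=0,\dots,n-1 .
\end{equation}
The unknown transition matrix $B_0$ has at most $k$ nonzero entries and spectral radius $\rho(B_0)<1$. The data are masks $m_t\in\{0,1\}^p$, independent of the innovations $\epsilon_t$, and the masked entries $\bar w_{t,i}=m_{t,i}w_{t,i}$. We speak of \emph{Bernoulli masks} when entries are missing independently with probability $\delta$, and we write $q=1-\delta$.

For $h\in\{0,1\}$, we average each lag-$h$ product over the times at which it is available:
\[
N^h_{ij}=\sum_{t=1}^{n-1}m_{t+h,i}m_{t,j},\qquad
(S_h)_{ij}=\frac1{N^h_{ij}}\sum_{t=1}^{n-1}\bar w_{t+h,i}\bar w_{t,j},\qquad
N=\min_{h,i,j}N^h_{ij}.
\]
Our estimator is a Dantzig selector whose rows are confined to a Euclidean ball:
\begin{equation}\label{eq:est}
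\Bh\in\operatorname*{argmin}_B\big\{\|B\|_1:\ \|BS_0-S_1\|_\infty\le\lambda,\ \ \|B\|_{2\to\infty}\le a\big\}.
\end{equation}
We set $\Bh=0$ if $N=0$ or the program is infeasible. The program is convex even when $S_0$ is indefinite, and it splits into $p$ second-order cone programs, one per row.

Suppose the masks are Bernoulli, $\|B_0\|_2\le a$, the transfer function has gain at most $b$, and the innovations are Gaussian with condition number at most $\kappa$. We show that the squared Frobenius error is at most of order
\begin{equation}\label{eq:rate}
R_*=\frac{a^2\kappa^2b^2\,k\,\big(b^2\log(2k)+\log p\big)}{nq^2},
\end{equation}
and that no estimator does better in the ranges given in Corollary~\ref{cor}. Section~\ref{sec:main} states the results and Section~\ref{sec:rem} discusses them. The upper bound is proved in Sections~\ref{sec:err} and~\ref{sec:conc}. Section~\ref{sec:low} contains our main technical contribution, the lower bound.

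\subsection{Prior Art and Remaining Challenges}

Jalali and Willett \cite{JW}, building on \cite{LW,BM}, analyze a non-convex corrected LASSO for \eqref{eq:var} with Bernoulli masks. In the notation of Section~\ref{sec:char}, and with the smallest penalty it allows, their main theorem bounds the Frobenius error by a constant times
\begin{equation}\label{eq:jw}
\kappa_\epsilon\,\big(1+\|B_0\|_{2\to\infty}^2\big)\,\vartheta_0^2\vartheta_1^2\;
\frac{1+\delta\theta_0k}{q^2}\sqrt{\frac{k\log p}{n}} .
\end{equation}
It requires a lower bound on $n$ and a side condition linking $\delta$, $\theta_0$ and $k$. Ruwanpathirana, Tyagi and Wang \cite{RTW} extend that estimator to convex constraint sets and prove that projected gradient descent converges. Their bound scales as $q^{-2}(\sum_{t\ge0}\|B_0^t\|_2)^3$, and they note that optimal guarantees under sparsity need a separate analysis.

A second line of work applies the Dantzig selector \cite{CT} to the Yule--Walker equations \cite{HLL,Rao,DD}. Dalle and De Castro \cite{DD} treat stationary Gaussian processes with $\|B_0\|_2<1$, allowing Markov masks and additive noise. For the largest row-wise $\ell_1$ error they obtain the scaling $q^{-1}$ and a lower bound with the same scaling. As $\|B_0\|_2\to1$, however, their upper bound diverges and their lower bound vanishes.

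For regression with independent samples, the optimal dependence on $q$ is known when the conditioning is treated as constant \cite{WWBS,RB}. We take from \cite{WWBS} the idea of varying the covariance together with the coefficients in a lower bound. Pairwise averaging under a general missingness pattern is analyzed for independent samples in \cite{CZ}.

These results do not say whether the large powers of the system gain in the upper bounds are necessary. With complete data, least squares pays no such polynomial price \cite{SMTJR}, so one might suspect the proofs. We show that missing data do impose a polynomial price, and we find its exponents.

\subsection{Matrix Quantities}

For a matrix $B$, the transpose is $B'$, the spectral norm is $\|B\|_2$, and the operator norm from $\ell_i$ to $\ell_j$ is $\|B\|_{i\to j}$. Thus $\|B\|_{2\to\infty}$ is the largest Euclidean norm of a row. The quantities $\|B\|_0$, $\|B\|_1$ and $\|B\|_\infty$ are entrywise. The rows of $B_0$ and $\Bh$ are $\beta_i'$ and $\hat\beta_i'$. We put $s_i=\|\beta_i\|_0$ and $\cI=\{i:s_i>0\}$, so that $|\cI|\le k$. The letters $c,C,C_0,C_1$ denote positive universal constants.

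\subsection{Characteristics of the Model}\label{sec:char}

The following quantities are those of \cite{JW}, with maxima over complex $z$ of modulus one:
\[
\vartheta_0=\max\|I-zB_0\|_2,\qquad
\vartheta_1=\max\|(I-zB_0)^{-1}\|_2,\qquad
\theta_0=\vartheta_1^{-2}\max\|(I-zB_0)^{-1}\|_{1\to2}^2 .
\]
Taking Fourier coefficients shows that $\vartheta_0\ge1$ and $\vartheta_1\ge\max\{1,\|B_0\|_2\}$.

\medskip\noindent\textbf{Assumption A.} The stacked vector $\mathfrak e=(\epsilon_0,\dots,\epsilon_{n-1})$ has mean zero and covariance $I_n\otimes\Sigma$ with $\Sigma\succ0$. It has the convex concentration property: every convex $1$-Lipschitz function $\phi$ satisfies $\mathbb P(|\phi(\mathfrak e)-\E\phi(\mathfrak e)|\ge t)\le2e^{-t^2/c_\epsilon^2}$ for all $t>0$.
\medskip

This is the form in which \cite{JW} use their noise assumption. Put $\sigma^2=\|\Sigma\|_2$ and $\kappa_\epsilon=c_\epsilon\sigma/\lambda_{\min}(\Sigma)$. Integrating the tail bound for linear $\phi$ gives $\sigma^2\le2c_\epsilon^2$. Independent Gaussian innovations satisfy the assumption with $c_\epsilon=\sqrt2\,\sigma$. The stationary covariance is $\Gamma=\sum_{t\ge0}B_0^t\Sigma(B_0^t)'\succeq\Sigma$.

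\section{Main Results}\label{sec:main}

\begin{theorem}[upper bound]\label{thm:up}
Let $\rho(B_0)<1$, let Assumption A hold, and fix any masks. Let
\[
k\ge\max\{1,\|B_0\|_0\},\quad a\ge\max\{1,\|B_0\|_{2\to\infty}\},\quad b\ge\vartheta_1,\quad 0<\alpha\le\lambda_{\min}(\Gamma).
\]
For $\eta\in(0,1)$ put $\Lambda=b^2\log(2k/\eta)+\log(2p)$. Suppose that $N\ge b^4$ and that $\mu$ satisfies
\begin{equation}\label{eq:mu}
C_0\,\frac{c_\epsilon\sigma}{\alpha}\,b\,\sqrt{\frac{\Lambda}{N}}\ \le\ \mu\ \le\ 1 .
\end{equation}
Take $\lambda=a\alpha\mu$ in \eqref{eq:est}. With probability at least $1-\eta$, for all rows $i$,
\[
\|\hat\beta_i-\beta_i\|_2\le8a\mu\sqrt{s_i},\qquad \|\hat\beta_i-\beta_i\|_1\le16a\mu s_i .
\]
In particular,
\[
\|\Bh-B_0\|_F\le8a\mu\sqrt k,\qquad \|\Bh-B_0\|_1\le16a\mu k,
\]
and at most $16k/\alpha$ entries outside the support of $B_0$ have $|\Bh_{ij}|>\lambda$.
\end{theorem}

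Suppose $\alpha\le\sigma^2$, as for the choice $\alpha=\lambda_{\min}(\Sigma)$. Then $N\ge b^4$ follows from \eqref{eq:mu}. If $\mu>1$, the zero matrix satisfies the conclusions, so the error bounds are attained at every sample size. For Bernoulli masks one may then replace $N$ by $nq^2/6$, at the cost of doubling the failure probability (Appendix~\ref{app:cor}).

For the lower bound, consider all systems \eqref{eq:var} with independent $\cN(0,\Sigma)$ innovations and
\begin{equation}\label{eq:class}
\rho(B_0)<1,\quad \|B_0\|_0\le k,\quad \|B_0\|_2\le a,\quad \vartheta_1\le b,\quad I\preceq\Sigma\preceq\kappa I,
\end{equation}
where $a,b,\kappa\ge1$. The minimax error $\cR$ is the infimum of all $R$ for which some estimator has $\mathbb P(\|\Bh-B_0\|_F^2>R)\le1/4$ throughout this class.

\begin{theorem}[lower bound]\label{thm:low}
Suppose the $p$ sequences $(m_{t,i})_{t\le n}$ are mutually independent, with $\mathbb P(m_{t,i}=0)=\delta\in(0,1)$ and arbitrary dependence in time. Let $1<a\le b$ and suppose $G:=(1-1/a)b/4>1$. Define
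\[
T=\Big\lceil\frac{\log G}{\log a}\Big\rceil,\qquad \pi=\delta^{T+1},\qquad
d=1+\Big\lceil\frac{\log(\kappa b^4)}{-\log(1-\pi)}\Big\rceil,\qquad \bar q=\min\{1,dq\}.
\]
If $\bar k:=\min\{k,p^2/k\}\ge(2Td)^6$, then
\begin{equation}\label{eq:low}
\cR\ \ge\ c\min\Big\{1,\ \chi\,\pi^2\,\frac{\kappa^2G^2k\,\big(G^2\log\bar k+\log(p^2/k)\big)}{n\bar q^{\,2}}\Big\}
\end{equation}
with $\chi=d^{-2}$, even if the estimator knows $\Sigma$. If $\kappa\ge9$ and $\Sigma$ is unknown, \eqref{eq:low} holds with $\chi=a^2/d$.
\end{theorem}

\begin{corollary}[minimax rate]\label{cor}
For Bernoulli masks, $\cR\le CR_*$ with $R_*$ as in \eqref{eq:rate}. Conversely, for each $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. Let $2\le a\le b$, $b>8$, and either $\kappa\ge9$ or $a=2$. Suppose $\log^{C_\varepsilon}(\kappa b)\le k\le p^{3/2}$ and $R_*\le1$.
\begin{enumerate}
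\item[(i)] If $q\le(\kappa b)^{-\varepsilon}$, then $\cR\ge c_\varepsilon R_*$.
\item[(ii)] If $\delta^{\log b/\log a}\ge\varepsilon$, then $\cR\ge c_\varepsilon R_*/\log^4(\kappa b)$.
\end{enumerate}
\end{corollary}

\section{Remarks on the Main Quantities}\label{sec:rem}

\subsection{The Support and the Observation Probability}

Take $\eta=1/p$, $\alpha=\lambda_{\min}(\Sigma)$ and the smallest admissible $a$ and $b$. For Bernoulli masks, Theorem~\ref{thm:up} gives a Frobenius error of at most
\[
C\kappa_\epsilon\,a\,\vartheta_1^2\,\frac1q\sqrt{\frac{k\log p}{n}} .
\]
Up to a constant, this is smaller than \eqref{eq:jw} by the factor $a\vartheta_0^2(1+\delta\theta_0k)/q$. The $\ell_1$ bound improves by the same factor, and the bound on false positives by $\vartheta_0^2$. For diagonal $B_0$ we have $\theta_0=1$, so at a fixed missing rate the dependence on $k$ drops from $k^{3/2}$ to $k^{1/2}$.

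Since $a\vartheta_1^2\le(\sum_t\|B_0^t\|_2)^3$, the bound also improves on \cite{RTW} for sparse matrices, by at least a factor $q^{-1}$. When $\|B_0\|_2<1$, we may take $a=1$, $b=(1-\|B_0\|_2)^{-1}$ and $\alpha=\lambda_{\min}(\Gamma)$. Our row-wise $\ell_1$ bound then has $\|\Gamma^{-1}\|_2$ where the noiseless case of \cite[Theorem 1]{DD} has the larger factor $(1+\|B_0\|_{\infty\to\infty})\|\Gamma^{-1}\|_{1\to1}$.

\subsection{The Two Logarithms}

The dynamics can amplify only the at most $k$ coordinates in $\cI$. A product of two such coordinates can have variance of order $b^4$, but there are at most $k^2$ of these pairs. This is why $\log p$ in \eqref{eq:rate} is multiplied only by $b^2$. Corollary~\ref{cor} shows that both terms are needed.

The constraint $\|B_0\|_2\le a$ is void when $a=b$. For that class, with $\kappa\ge9$, part (ii) determines the rate up to logarithms of $\kappa b$ at \emph{every} fixed missing rate $\delta>0$.

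\subsection{The Cost of Not Assuming Contraction}

It is stressed in \cite{JW} that $\rho(B_0)<1$ is weaker than $\|B_0\|_2<1$. Theorem~\ref{thm:low} measures the difference. Let $\Sigma=I$, $a=2$, $q\le1/2$ and $b=2^{\lceil1/q\rceil+3}$. Then $T=\lceil1/q\rceil$, $G=2^T$, $\pi\ge1/16$ and $d\le C/q$. Hence
\[
\cR\ge c\min\{1,16^{1/q}/n\}\qquad\text{whenever } p\ge k\ge Cq^{-12}.
\]
A small constant error thus needs a trajectory of length exponential in $1/q$. If instead $\|B_0\|_2\le1/2$, a length of order $kq^{-2}\log p$ suffices. Exponential lower bounds for fully observed systems were obtained in \cite{TP} from weak excitation, whereas the noise here is isotropic.

\section{Estimation Error for the Constrained Dantzig Selector}\label{sec:err}

We prove Theorem~\ref{thm:up} within the framework of \cite{CT,BRT}. Put
\[
\omega=c_\epsilon\sigma b\sqrt{\Lambda/N},\qquad s_*=\lfloor\mu^{-2}\rfloor\ge1,\qquad Z_h=S_h-\E S_h .
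\]
By \eqref{eq:mu}, $\omega\le\alpha\mu/C_0$ and $\sqrt{s_*}\,\omega\le\alpha/C_0$. We show below that each of the following conditions holds with probability at least $1-\eta/2$.
\begin{enumerate}
\item[(C1)] $v'S_0v\ge\frac\alpha2\|v\|_2^2$ whenever $\|v\|_1\le2\sqrt{s_*}\|v\|_2$.
\item[(C2)] $\|B_0S_0-S_1\|_\infty\le\lambda$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:up} given (C1) and (C2)]
By (C2), $B_0$ is feasible. The program separates over rows, so $\|\hat\beta_i\|_1\le\|\beta_i\|_1$. Let $\Delta=\hat\beta_i-\beta_i$. Its $\ell_1$ norm off the support of $\beta_i$ is at most its $\ell_1$ norm on that support, so $\|\Delta\|_1\le2\sqrt{s_i}\|\Delta\|_2$. Feasibility of both rows gives $\|S_0\Delta\|_\infty\le2\lambda$. If $s_i\le s_*$, then (C1) yields
\[
\tfrac\alpha2\|\Delta\|_2^2\le\Delta'S_0\Delta\le4\lambda\sqrt{s_i}\|\Delta\|_2,
\]
so $\|\Delta\|_2\le8a\mu\sqrt{s_i}$. If $s_i>s_*$, then $\mu\sqrt{s_i}>1$, and the row constraint gives $\|\Delta\|_2\le2a\le2a\mu\sqrt{s_i}$. The $\ell_1$ bound follows in both cases, and the matrix bounds follow by summation. The number of false positives is at most $\|\Bh-B_0\|_1/\lambda\le16k/\alpha$.
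\end{proof}

Call a deterministic family of pairs of unit vectors \emph{$s$-admissible} if it consists of at most $(2k)^{8s}$ arbitrary pairs and at most $(2p)^{8s}$ pairs in which at least one vector vanishes on $\cI$. Proposition~\ref{prop} below bounds $u'Z_hv$ over such families, and also bounds the bias of $S_h$. With $C_1$ as in that proposition, we set $C_0=72C_1+16$.

\subsection{Restricted Eigenvalue Condition}

Write $s=s_*$. For each nonempty $J\in\{\cI,\cI^c\}$ and each subset of $J$ of size $\min\{s,|J|\}$, choose a $1/4$-net of the unit sphere on that subset, with at most $9^s$ points. The pairs of net points form an $s$-admissible family, because $(9k)^{2s}\le(2k)^{8s}$ and $3(9p)^{2s}\le(2p)^{8s}$. We work on the event of Proposition~\ref{prop}(b) for this family.

A bilinear form on a product of two spheres is bounded by twice its largest absolute value on the nets. Splitting vectors along $\cI$ and $\cI^c$ costs another factor of two. Hence
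\[
|u'Z_0v|\le4C_1\sqrt s\,\omega\|u\|_2\|v\|_2\qquad\text{for all $s$-sparse }u,v .
\]
Now let $\|v\|_1\le2\sqrt s\|v\|_2$. Sort the entries of $v$ by magnitude and cut them into groups of $s$. This writes $v$ as a sum of $s$-sparse vectors whose Euclidean norms add up to at most $\|v\|_2+\|v\|_1/\sqrt s\le3\|v\|_2$. With Proposition~\ref{prop}(a), we get
\[
|v'(S_0-\Gamma)v|\le36C_1\sqrt s\,\omega\|v\|_2^2+4\omega\|v\|_1\|v\|_2
\le(36C_1+8)\sqrt s\,\omega\|v\|_2^2\le\tfrac\alpha2\|v\|_2^2 .
\]
Since $\Gamma\succeq\alpha I$, this proves (C1).

\subsection{Deviation Bound}

By Proposition~\ref{prop}(a),
\[
|(B_0S_0-S_1)_{ij}|\le|\beta_i'Z_0e_j|+|e_i'Z_1e_j|+8a\omega .
\]
Consider all pairs $(e_i,e_j)$, and the pairs $(\beta_i/\|\beta_i\|_2,e_j)$ with $i\in\cI$. At most $2k^2$ of them have both $i,j\in\cI$. Each of the others contains a vector vanishing on $\cI$, so the family is $1$-admissible. Proposition~\ref{prop}(b) gives $\|B_0S_0-S_1\|_\infty\le(2C_1+8)a\omega\le\lambda$, which is (C2).

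\section{Concentration of Masked Quadratic Forms}\label{sec:conc}

We use the Hanson--Wright inequality of Adamczak \cite[Theorem 2.5]{Ada}. Under Assumption A it states that, for every square matrix $A$ and every $y>0$,
\begin{equation}\label{eq:hw}
\mathbb P\Big(|\mathfrak e'A\mathfrak e-\E\,\mathfrak e'A\mathfrak e|>C\big(c_\epsilon\sigma\|A\|_F\sqrt y+c_\epsilon^2\|A\|_2\,y\big)\Big)\le2e^{-y}.
\end{equation}
As in \cite{JW}, write $(w_1,\dots,w_n)=\Psi\mathfrak e$, where $\Psi$ is block lower triangular with blocks $B_0^{t-t'}$. The next lemma is proved in Appendix~\ref{app:op}.

\begin{lemma}\label{lem:op}
We have $\|\Psi\|_2\le b$ and $\Gamma\preceq\sigma^2b^2I$. The matrices $D_t=\Gamma-\E w_tw_t'$ satisfy $\sum_t\|D_t\|_2\le2\sigma^2b^4$.
\end{lemma}

\begin{proposition}\label{prop}
In the setting of Theorem~\ref{thm:up}, without assuming \eqref{eq:mu}, the following hold.
\begin{enumerate}
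\item[(a)] Each column of $\E S_0-\Gamma$ has Euclidean norm at most $4\omega$, and $\|\E S_1-B_0\Gamma\|_\infty\le4a\omega$.
\item[(b)] Let $s\ge1$ satisfy $\sqrt s\,\omega\le\alpha$, and fix an $s$-admissible family. With probability at least $1-\eta/2$, all its pairs satisfy $|u'Z_hv|\le C_1\sqrt s\,\omega$ for $h=0,1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $\E w_{t+h}w_t'=B_0^h(\Gamma-D_t)$,
\[
|(\E S_h-B_0^h\Gamma)_{ij}|\le\frac1N\sum_t|(B_0^hD_t)_{ij}| .
\]
By Lemma~\ref{lem:op}, the two quantities in (a) are at most $2\sigma^2b^4/N$ and $2a\sigma^2b^4/N$. From $N\ge b^4$, $\sigma\le\sqrt2c_\epsilon$ and $\Lambda\ge b^2\log2$ we get $2\sigma^2b^4/N\le4\omega$.

(b) Fix unit vectors $u,v$. We have
\[
u'S_hv=\sum_tw_{t+h}'A_tw_t=\mathfrak e'\Psi'A\Psi\mathfrak e,\qquad
(A_t)_{ij}=\frac{u_iv_j\,m_{t+h,i}m_{t,j}}{N^h_{ij}},
\]
where $A$ has the block $A_t$ in position $(t+h,t)$. The normalization by pair counts gives, for every mask,
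\[
\|A\|_F^2=\sum_{i,j}\frac{u_i^2v_j^2}{N^h_{ij}}\le\frac1N,\qquad
\|A\|_2\le\max_t\|A_t\|_F\le\frac1N .
\]
Put $g(u)=1$ if $u$ vanishes on $\cI$ and $g(u)=b$ otherwise, and let $g=g(u)g(v)$. Let $P$ project onto the coordinates in $\cI^c$ at all times. For $j\notin\cI$ we have $w_{t,j}=\epsilon_{t-1,j}$, so $\|P\Psi\|_2\le1$. If $u$ vanishes on $\cI$ then $A=PA$, and if $v$ does then $A=AP$. Therefore
\[
\|\Psi'A\Psi\|_F\le g/\sqrt N,\qquad \|\Psi'A\Psi\|_2\le g/N .
\]
Also $\alpha\le u'\Gamma u\le g(u)^2\sigma^2$, and likewise for $v$, so $\alpha\le g\sigma^2$. Set $\tau=g\,c_\epsilon\sigma\sqrt{y/N}$. By \eqref{eq:hw}, with probability at least $1-2e^{-y}$,
\[
|u'Z_hv|\le C\big(\tau+\tau^2/(g\sigma^2)\big)\le C(\tau+\tau^2/\alpha).
\]
For the arbitrary pairs, $g\le b^2$, and we take $y=12s\log(2k/\eta)$. For the other pairs, $g\le b$, and we take $y=12s\log(2p/\eta)$. In both cases $\tau\le\sqrt{12s}\,\omega\le\sqrt{12}\,\alpha$, which gives the claimed bound. Summed over the pairs and over $h$, the failure probability is at most $\eta/4$ for each of the two kinds.
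\end{proof}

\section{Systems That Hide Their Signals}\label{sec:low}

We now prove Theorem~\ref{thm:low}. A scalar signal is spread evenly over $d$ coordinates and covered by large noise whose entries sum to zero. With complete data, summing the coordinates removes the noise. If one component of the noise is never seen, the cancellation fails. The noise is amplified over $T$ steps, and $\pi$ is the probability that a component stays unseen throughout. Growth along runs of missing observations is also the mechanism behind the threshold for intermittent Kalman filtering in \cite{Sin}.

\subsection{The Construction}

Let $u=d^{-1/2}(1,\dots,1)'\in\R^d$, $\Pi=I-uu'$ and $\gamma=G/a^{T-1}\in(1,a]$. Each occurrence of $\xi$ below is a fresh $\cN(0,I_d)$ vector. A \emph{deep block} has layers $w^0,\dots,w^T\in\R^d$, which evolve for $t\ge1$ by
\[
w^0_t=\sqrt\kappa\,\xi,\qquad
w^l_t=a\,w^{l-1}_{t-1}+\xi\quad(0<l<T),\qquad
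w^T_t=\gamma\Pi w^{T-1}_{t-1}+\Pi\xi+u\,\mathsf s_t .
\]
A \emph{shallow block} has only a top layer, $w^T_t=\sqrt\kappa\,\Pi\xi+u\,\mathsf s_t$. In both cases $\mathsf s_t=u'w_t^T$ is the \emph{signal} of the block. Put $V=\kappa G^2$ for a deep block and $V=\kappa$ for a shallow one.

Let $r,s\ge1$ and $M\ge16$ be integers, and put $K=rs$. Take $r$ deep blocks, with signals $x_t\in\R^r$. Take $sM$ further blocks, all deep or all shallow, with signals $y_t\in\R^{sM}$. Write $V_x\ge V_y$ for the two values of $V$.

The parameter is a matrix $\Theta\in\R^{r\times sM}$ whose columns form $s$ groups of $M$. In each row and each group, one entry equals $\sqrt{f/K}$ and the others vanish. Thus $\Theta$ is indexed by a word in $\{1,\dots,M\}^K$, $\|\Theta\|_F^2=f$, and the row norms do not depend on the word. We couple the signals in one of two ways, using independent Gaussian inputs.

\begin{itemize}
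\item \emph{Coupling I.} Let $y_t$ and $x_t^\circ$ be standard Gaussian, and $x_t=\Theta y_{t-1}+x_t^\circ$ with $y_0=0$. Put $a_*=1$ and $d_*=d^2$.
\item \emph{Coupling II} (for $\kappa\ge9$). Let $y_t$ and $x_t^\circ$ be $\cN(0,4I)$, and $x_t=\Theta y_t+x_t^\circ$. Add $r$ output coordinates
\[
z_{t+1}=\tfrac a4(x_t-\Theta y_t)+\cN(0,I_r).
\]
Put $a_*=a$ and $d_*=d$.
\end{itemize}
In both cases $\chi=a_*^2/d_*$. Unused coordinates are independent standard Gaussian noise. We always take $f\le1/(64a_*^2)$.

\begin{lemma}\label{lem:class}
These are systems of the form \eqref{eq:var}, with nilpotent transition matrices $B_\Theta$ satisfying $\|B_\Theta\|_2\le a$ and $\vartheta_1\le b$, and with $I\preceq\Sigma\preceq\kappa I$. Under Coupling I, $\Sigma$ does not depend on $\Theta$. Each deep block uses at most $Td^2$ nonzero entries, shallow blocks use none, and the coupling uses at most $2Kd_*$. Finally,
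\[
\|B_\Theta-B_{\widetilde\Theta}\|_F\ge\tfrac{a_*}4\|\Theta-\widetilde\Theta\|_F .
\]
\end{lemma}

\begin{proof}
Write $B_\Theta=F+E$, where $F$ maps each layer to the next. Under Coupling I, $E$ is $\Theta\otimes uu'$, acting between top layers. Under Coupling II, it is $\frac a4[I,\,-\Theta]\otimes u'$, acting from the top layers to the outputs. The counts and the last inequality follow, and $\|E\|_2\le a/2$.

The matrix $F$ reads only layers below the top, and $u'\Pi=0$. Hence $FE=EF=E^2=0$ and $F'E=EF'=0$. The latter identities give $\|B_\Theta\|_2=\max\{\|F\|_2,\|E\|_2\}\le a$. The former, with $F^{T+1}=0$, give nilpotency and $(I-zB_\Theta)^{-1}=\sum_{l=0}^Tz^lF^l+zE$. So
\[
\vartheta_1\le\sum_{l<T}a^l+G+\frac a2\le\frac{2G}{1-1/a}+\frac a2\le b .
\]
The eigenvalues of $\Sigma$ are $1$ and $\kappa$, together with those of $\operatorname{cov}(x_t,y_t)$ under Coupling II. Since $\|\Theta\|_2\le1/8$, the latter lie in $[4(7/8)^2,4(9/8)^2]\subset[1,9]$.
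\end{proof}

\subsection{The Information in the Observations}

\begin{lemma}\label{lem:info}
Let $J_x=3\bar q/(\pi V_x)$ and $J_y=3\bar q/(\pi V_y)$. For any prior on the words, the mutual information between $\Theta$ and the data is at most $T/8+24nJ_xJ_yf$.
\end{lemma}

\begin{proof}
\emph{Step 1: isolating $\Theta$.} Run the system for one more step, with $m_{n+1}=0$. For $1\le t\le n$, define
\[
\zeta_t=(x_{t+1},y_t)\ \text{ (Coupling I)},\qquad
\zeta_t=\big(x_t-\E[x_t^\circ\mid z_{t+1}],\,y_t\big)\ \text{ (Coupling II)}.
\]
Under Coupling II, $z_{t+1}=\frac a4x_t^\circ+\cN(0,I)$, so the conditional expectation is a fixed multiple of $z_{t+1}$. The $\zeta_t$ are independent centered Gaussian vectors with covariance
\[
\Omega=\begin{bmatrix}vI+\nu\Theta\Theta'&\nu\Theta\\ \nu\Theta'&\nu I\end{bmatrix}.
\]
Here $(v,\nu)=(1,1)$ under Coupling I and $(v,\nu)=(16/(4+a^2),4)$ under Coupling II. In both cases $a_*^{-2}\le v\le\nu\le4$, and the diagonal of $\Omega$ does not depend on the word.

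Call \emph{auxiliary} the vectors $\xi$, the unused coordinates, and either $x_1$ (Coupling I) or the outputs (Coupling II). They are independent of the $\zeta_t$, and their law is free of $\Theta$. The trajectory is a linear function of the $\zeta_t$ and the auxiliary variables, and this function is also free of $\Theta$.

\emph{Step 2: a more informative experiment.} Condition on the masks. Fix $T<t\le n$ and a block $j$, and let $t'\in\{t,t+1\}$ be the time at which $\zeta_{t,j}$ enters that block. Its top layer at time $t'$ equals
\begin{equation}\label{eq:top}
u\,\zeta_{t,j}+\sqrt{V_j}\,\Pi\xi^{t,j}
\end{equation}
plus a function of auxiliary variables other than the vectors $\xi^{\cdot,\cdot}$. For a shallow block, $\xi^{t,j}$ is its noise at time $t'$. For a deep block, $\sqrt\kappa\,\xi^{t,j}$ is layer $0$ at time $t'-T$. Apart from \eqref{eq:top}, the entry $\xi_i^{t,j}$ affects only coordinate $i$ of layer $l$ at time $t'-T+l$, for the layers $l<T$.

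Let $H=H_{t,j}$ be the set of $i\le d$ such that, for every layer $l$ of the block, including the top, coordinate $i$ is missing at time $t'-T+l$. Let $O_{t,j}$ be the event that some coordinate of the top layer is observed at time $t'$. Reveal the following:
\begin{itemize}
\item all auxiliary variables except the entries $\xi^{t,j}_i$ with $i\in H_{t,j}$;
\item the vectors $Y_t=\zeta_t$ for $t\le T$;
\item for $t>T$, whenever $O_{t,j}$ occurs, the number $Y_{t,j}=\zeta_{t,j}-\sqrt{V_j/d}\,\sum_{i\in H}\xi_i^{t,j}$.
\end{itemize}
These determine the data without knowledge of $\Theta$. Indeed, observed entries below the top layers involve no withheld variable. An observed top coordinate has $i\notin H$, and coordinate $i$ of \eqref{eq:top} is then
\[
\frac{Y_{t,j}}{\sqrt d}+\sqrt{V_j}\Big(\xi_i^{t,j}-\frac1d\sum_{i'\notin H}\xi_{i'}^{t,j}\Big).
\]
Let $Y_t$ collect the revealed $Y_{t,j}$. Given $\Theta$ and the masks, the $Y_t$ are independent of each other and of the revealed auxiliary variables. Their one-dimensional marginals are free of $\Theta$. The mutual information is therefore at most $\max_\Theta\sum_t\E\,\mathrm{KL}_t$, where $\mathrm{KL}_t$ is the divergence of the law of $Y_t$ from the product of its marginals, and $\E$ averages over the masks.

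\emph{Step 3: the divergences.} Let $I+U_t$ be the correlation matrix of $Y_t$. Adding independent noise and deleting coordinates can only decrease $\|U_t\|_F$. Hence
\[
\|U_t\|_F^2\le\frac{\nu^2f^2}{v^2}+\frac{2\nu f}{v}\le\frac1{256}+\frac18<\frac14 .
\]
Since $\operatorname{tr}U_t=0$ and $x-\log(1+x)\le x^2$ for $x\ge-1/2$,
\[
\mathrm{KL}_t=-\tfrac12\log\det(I+U_t)\le\tfrac12\|U_t\|_F^2 .
\]
The times $t\le T$ thus contribute at most $T/8$. For $t>T$,
\[
\|U_t\|_F^2=\sum_{j\ne j'}\Omega_{jj'}^2W_jW_{j'},\qquad
W_j=\frac{\mathbf 1(O_{t,j})}{\Omega_{jj}+V_j|H_{t,j}|/d}.
\]
For fixed $t$, the mask entries involved all belong to distinct coordinates of the system, so they are independent. In particular the $W_j$ are independent. Moreover, $|H_{t,j}|$ stochastically dominates $X\sim\mathrm{Bin}(d-1,\pi)$, both unconditionally and given that a specified top coordinate is observed. Using $\E(X+1)^{-1}\le1/(d\pi)$ and the definition of $d$,
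\[
\E\frac1{v+V_jX/d}\le a^2(1-\pi)^{d-1}+\frac{2d}{V_j}\,\E\frac1{X+1}
\le\frac1{\kappa b^2}+\frac2{\pi V_j}\le\frac3{\pi V_j}.
\]
Bound $\mathbf 1(O_{t,j})$ either by $1$ or by the number of observed top coordinates. This gives $\E W_j\le3\bar q/(\pi V_j)$. Since $J_x\le J_y$ and $f\le1$,
\[
\E\,\mathrm{KL}_t\le\tfrac12\big(16J_x^2f^2+32J_xJ_yf\big)\le24J_xJ_yf .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

Suppose for now that $r,s,M$ are chosen so that the system uses at most $p$ coordinates and $k$ nonzero entries, and $K\ge k/(16d_*)$. Since $d\ge2$ and $k\ge(2Td)^6$, this implies $K\ge64T$.

A Hamming ball of radius $K/2$ contains at most $2^KM^{K/2}$ words. As $M\ge16$, greedy selection gives at least $M^{K/4}$ words at pairwise distance at least $K/2$. The corresponding parameters satisfy $\|\Theta-\widetilde\Theta\|_F^2\ge f$. Put the uniform prior on them and take
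\[
f=\min\Big\{\frac1{64a_*^2},\ \frac{K\log M}{400\,nJ_xJ_y}\Big\}.
\]
By Lemma~\ref{lem:info}, the mutual information plus $\log2$ is at most $T+0.06K\log M\le\frac18K\log M$. Fano's inequality shows that every test errs with probability at least $1/2$. By Lemma~\ref{lem:class},
\begin{equation}\label{eq:fano}
\cR\ge\frac{a_*^2f}{64}\ge c\min\Big\{1,\ \chi\pi^2\,\frac{V_xV_y\,k\log M}{n\bar q^{\,2}}\Big\}.
\end{equation}
It remains to choose the sizes.

\emph{All blocks deep.} Let $M=\lfloor\bar k^{1/3}\rfloor\ge16$, $s=\lfloor(k/(4d_*M))^{1/2}\rfloor$ and $r=sM$. Since $k/(4d_*M)\ge k^{2/3}/(4d^2)\ge(Td)^2$, we have $s\ge Td$ and $k/(16d_*)\le K\le k/(4d_*)$. The number of nonzero entries is at most $2rTd^2+2Kd_*\le4Kd_*\le k$. The number of coordinates is at most
\[
2r(T+1)d+r\le5Td\sqrt{kM/8}\le\sqrt{k\bar k}\le p .
\]
Here $V_xV_y=\kappa^2G^4$, so \eqref{eq:fano} gives the first term of \eqref{eq:low}. If $k>\sqrt p$, then $\log(p^2/k)\le3\log\bar k$, and the proof is complete because $G>1$.

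\emph{Shallow $y$-blocks.} If $k\le\sqrt p$, let $r=1$, $s=\lfloor k/(4d_*)\rfloor$ and $M=\lfloor p/k\rfloor$. Then $K\ge k/(8d_*)$ and $M\ge\lfloor\sqrt p\rfloor\ge16$. The system has at most $Td^2+k/2\le k$ nonzero entries and at most $(T+1)d+1+p/4\le p$ coordinates. Now $V_xV_y=\kappa^2G^2$ and $\log M\ge c\log p$, so \eqref{eq:fano} gives the second term. The larger of the two bounds yields \eqref{eq:low}.\qed

\section{Conclusions}

A convex program built on pairwise averages recovers a sparse stable transition matrix under any missingness pattern, with an error governed by the smallest pair count. For Bernoulli masks, its rate \eqref{eq:rate} is optimal in every parameter in the ranges of Corollary~\ref{cor}. When $\delta^{\log b/\log a}$ is small, and in particular as $\delta\to0$, the two bounds can differ polynomially in the conditioning, and we do not determine the rate there. As in \cite{JW}, the tuning uses bounds on the parameters of the system; we have not addressed choosing it from the data.

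\appendix

\section{Proof of Lemma~\ref{lem:op}}\label{app:op}

On the unit circle, $(I-zB_0)^{-1}=\sum_{t\ge0}z^tB_0^t$ has norm at most $b$. By Parseval's identity, convolution with $(B_0^t)_{t\ge0}$ has norm at most $b$ on square-summable sequences. The matrix $\Psi$ is a finite section of this operator, so $\|\Psi\|_2\le b$. Parseval's identity also gives
\[
v'\Gamma v\le\sigma^2\sum_t\|(B_0^t)'v\|_2^2\le\sigma^2b^2\|v\|_2^2 .
\]
Next, $D_t=B_0^t\Gamma(B_0^t)'$ and $0\preceq D_t\preceq\Gamma$. The $t$-th Fourier coefficient of $(I-zB_0)^{-2}$ is $(t+1)B_0^t$, so $\|B_0^t\|_2\le b^2/(t+1)$. Therefore
\[
\sum_t\|D_t\|_2\le\sigma^2b^2\sum_{t\ge0}\min\Big\{1,\frac{b^4}{(t+1)^2}\Big\}
\le\sigma^2b^2\int_0^\infty\min\Big\{1,\frac{b^4}{x^2}\Big\}\,dx=2\sigma^2b^4 .
\]

\section{Bernoulli Masks and Proof of Corollary~\ref{cor}}\label{app:cor}

\emph{Pair counts.} Let $n\ge2$. The terms of $N^h_{ij}$ with odd $t$ are independent, there are $\lfloor n/2\rfloor\ge n/3$ of them, and each has mean at least $q^2$. The Chernoff bound gives
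\[
\mathbb P(N<nq^2/6)\le2p^2e^{-nq^2/24}.
\]
Suppose $\alpha\le\sigma^2$ and \eqref{eq:mu} holds with $nq^2/6$ in place of $N$. Then $c_\epsilon\sigma/\alpha\ge1/\sqrt2$, so
\[
nq^2\ge3C_0^2b^2\Lambda\ge\max\{6b^4,\ 48\log(2p/\eta)\}.
\]
Hence, with probability at least $1-\eta$, the masks satisfy the hypotheses of Theorem~\ref{thm:up}, which we apply conditionally on them.

\emph{Upper bound.} On the class \eqref{eq:class}, take $\alpha=1$, $\eta=1/8$ and $\mu=C_0\kappa b\sqrt{12\Lambda/(nq^2)}$. Use \eqref{eq:est} if $\mu\le1$ and the zero matrix otherwise. Then $\cR\le64a^2\mu^2k\le CR_*$.

\emph{Lower bound.} The hypotheses give $G\ge b/8>1$ and $T+1\le3\log b/\log a\le3\log_2b$. Below, $O_\varepsilon$ hides constants depending only on $\varepsilon$.

In case (ii), $\pi\ge\varepsilon^3$ and $d\le2+\log(\kappa b^4)/\pi=O_\varepsilon(\log(\kappa b))$.

In case (i), $1-\pi\le(T+1)q\le3(\kappa b)^{-\varepsilon}\log_2(\kappa b)$. Once $\kappa b$ exceeds a constant depending on $\varepsilon$, this is at most $(\kappa b)^{-\varepsilon/2}\le1/2$, so $\pi\ge1/2$ and $d\le2+8/\varepsilon$. For smaller $\kappa b$, the depth $T$ is bounded and $\delta\ge1-8^{-\varepsilon}$. Thus $1/\pi$ and $d$ are $O_\varepsilon(1)$ throughout case (i).

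In both cases $Td=O_\varepsilon(\log^2(\kappa b))$. Since $k\le p^{3/2}$, we have $\bar k\ge k^{1/3}$ and $\log(p^2/k)\ge\frac12\log p$. As $\log(\kappa b)>2$, the condition $\bar k\ge(2Td)^6$ holds when $C_\varepsilon$ is large enough. Finally $\bar q\le dq$, and we may take $\chi\ge a^2/(4d^2)$ because $\kappa\ge9$ or $a=2$. Theorem~\ref{thm:low} gives $\cR\ge c\min\{1,\pi^2d^{-4}R_*\}$, which proves both claims.\qed

\end{document}
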